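\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\begin{document}

\begin{center}
{\LARGE Competition for Buyers without Quasi-Linear Utility:\\[4pt]
Vickrey Auctions with Payment Plans}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Selcuk (2024) finds that, if budgets are not too tight, competing sellers adopt the all-pay auction, and payoffs are then the same as if nobody were constrained. We identify the general principle behind this finding. Sellers may offer several goods through any anonymous mechanism, and buyers may differ privately in their values, budgets, financing costs and attitudes to risk. We maintain private values, risk-neutral sellers and Poisson arrivals. Buyers have expected utility that is concave in money, bounded willingness to pay, and some gain from trade.

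Our main result is that a competitive search equilibrium exists and that, in every equilibrium, each store is equivalent to a \emph{Vickrey auction with payment plans}. Its allocation and expected payments are exactly those of a Vickrey--Clarke--Groves auction, with no fee and no reserve above cost, in which customers bid their marginal willingness to pay. The selling format only determines how the Vickrey bill is financed. Strictly convex financing costs produce the all-pay rule, or the first-price rule if losers cannot be charged. Risk aversion produces payments \emph{to} losers. When the seller's cost function satisfies a substitutes condition, we also prove a converse and show that every equilibrium is first-best efficient. These results carry the central finding of the competing mechanisms literature (McAfee, 1993; Jehiel and Lamy, 2018) beyond transferable utility.

\section{Model}

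\emph{Environment.} There is a unit mass of identical risk-neutral sellers. A buyer leaves a store with one of the bundles $j=0,1,\dots,k$, where $0$ is the empty bundle. Handing out $y_j$ copies of each bundle $j\geq1$ costs the seller $c(y)\in[0,\infty]$. Let $e_j$ be the $j$th unit vector and $e_0=0$. The function $c$ is nondecreasing, with $c(0)=0$ and $c(e_j)<\infty$, and it is infinite when more than $K$ nonempty bundles are handed out. Multi-unit and combinatorial sales are special cases.

Buyers have private types $\theta$ in a compact metric space $\Theta$. Types are distributed according to a measure $\Lambda$, whose mass $\lambda\in(0,\infty)$ is the buyer-seller ratio. A buyer who receives $j$ and pays $t$ has utility $u_\theta(j,t)$, and he cannot pay more than $b_\theta(j)\geq0$. Payments may be negative. The limit $b_\theta(j)$ can be a budget or a legal restriction: $b_\theta(0)=0$ means that losers cannot be charged. Limits are continuous in $\theta$. Utility is continuous in $(\theta,t)$, strictly decreasing and concave in $t$, and $u_\theta(0,0)=0$. Two further assumptions hold throughout.

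\begin{itemize}
\item[A1.] There is a number $L$ such that $b_\theta(j)\leq L$ and $u_\theta(j',t-L)\geq u_\theta(j,t)$ for all $\theta,j,j'$ and $t\leq b_\theta(j)$.
\item[A2.] Each type $\theta$ has a bundle $j$ with $c(e_j)<b_\theta(j)$ and $u_\theta(j,c(e_j))>0$.
\end{itemize}
By A1, some sum of money, however large, compensates for any change of bundle. By A2, every buyer can trade profitably with an idle seller.

A \emph{contract} is a probability distribution over pairs $(j,t)$ with integrable $t$. We write $q=(q_1,\dots,q_k)\in\Delta$ for its \emph{lottery} over bundles, with $q_0=1-\sum_{j\geq1}q_j$, and $p$ for its expected payment. Type $\theta$ can \emph{afford} the contract if $t\leq b_\theta(j)$ almost surely. He evaluates it by expected utility.

\emph{Mechanisms.} Each seller commits to a message space and an anonymous, possibly random, rule. The rule maps every finite list of messages to payments and to an allocation of finite cost. Each buyer then visits one seller and sends a message. A message can be a contingent plan, so formats that announce the number of bidders are included. All spaces are standard Borel, all rules are measurable, and each message has an integrable payment.

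\emph{Demand Distribution.} A \emph{store} is a mechanism together with a \emph{queue}, which is a finite measure over pairs of types and messages. Customers form a Poisson process with this intensity. If the queue has mass $x$, then $n$ customers arrive with probability
\[
z_n(x)=\frac{e^{-x}x^n}{n!},
\]
and a customer's rivals follow the same Poisson process. Each message therefore determines a contract. The store's \emph{profile} is the induced measure $\nu$ on $\Theta\times\Delta$ of its customers' types and lotteries.

\section{Auctions}

A \emph{bid} is a vector $\beta\in\mathbb{R}^k$, with $\beta_0=0$. For a list of bids $N=(\beta^1,\dots,\beta^n)$ define
\[
V_j(N)=\max_{j_1,\dots,j_n}\Big\{\sum_i\beta^i_{j_i}-c\Big(e_j+\sum_ie_{j_i}\Big)\Big\},\qquad V=V_0,\qquad \pi_j=V-V_j\geq0 .
\]
Thus $V(N)$ is the largest reported surplus, and $\pi_j(N)$ is the Vickrey price of bundle $j$ to a newcomer. With one costless unit and nonnegative bids, it is the highest rival bid.

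\begin{remark}\label{rem}
Suppose a bid $\beta$ joins $N$. A surplus-maximizing allocation gives the newcomer a bundle $j$ that maximizes $\beta_j-\pi_j(N)$, and the rest of the allocation attains $V_j(N)$. Hence $V(N+\beta)-V(N)=\max_j\{\beta_j-\pi_j(N)\}$.
\end{remark}

This is the familiar observation of Vickrey (1961), Clarke (1971) and Groves (1973). We call the price of the bundle that a customer receives his \emph{bill}. He may be unable or unwilling to pay it as it falls due, which suggests the following format.

A store runs a \emph{Vickrey auction with payment plans} if each message carries a bid from a bounded set, the allocation maximizes reported surplus, and the expected payment of each message equals its expected bill. Ties may be broken on the basis of messages. Nothing is required of how the payment is spread across winning and losing.

Let the rivals' bids $N$ be Poisson with intensity $B$. A \emph{purchase policy} $\xi$ selects a bundle, possibly at random, as a function of $N$. The cost of a lottery at Vickrey prices is
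\[
P(q)=\inf\{\E\,\pi_\xi(N):\ \xi\text{ has distribution }q\}.
\]
The function $P$ is convex because policies can be mixed. It is Lipschitz because prices are bounded. Moreover,
\begin{equation}\label{S}
S(\beta):=\E[V(N+\beta)-V(N)]=\max_{q\in\Delta}\{\beta\cdot q-P(q)\}.
\end{equation}
Call a contract \emph{covered} if $p\geq P(q)$. Any bid, combined with any plan that pays its expected bill, yields a covered contract.

\begin{proposition}\label{formats}
Suppose a buyer holds his best affordable covered contract and derives positive utility from it. Let $v_0=0$ and let $h$ be increasing with $h(0)=0$.
\begin{itemize}
\item[(i)] All-pay. If $u(j,t)=v_j-h(t)$ with $h$ strictly convex, and $b(j)$ does not depend on $j$, then he pays the same amount whatever happens.
\item[(ii)] First-price. If utility is as in (i), $k=1$ and $b(0)=0$, then he pays nothing when he loses and a fixed amount when he wins.
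\item[(iii)] Paid losers. If $u(j,t)=h(v_j-t)$ with $h$ strictly concave, and $b(j)\geq v_j$, then $v_j-t$ is a positive constant. In particular, he receives money when he loses.
\end{itemize}
\end{proposition}

\pf{Proposition \ref{formats}} His contract is best among the affordable contracts with the same $q$ and $p$. In (i), the constant payment $p$ is affordable, and by Jensen's inequality it is strictly better than any other plan.

In (ii), Jensen's inequality shows that he pays fixed amounts $t_0\leq0$ and $t_1$. Since $p\geq P(q)\geq0$ and utility is positive, we have $q_1>0$ and $t_1\geq p/q_1\geq0$. If he loses with positive probability and $t_0<0$, then moving to $(0,p/q_1)$ is an affordable mean-preserving contraction, which he strictly prefers.

In (iii), positive utility implies $v\cdot q-p>0$. The plan $t_j=v_j-(v\cdot q-p)$ is therefore affordable, and it alone removes all risk. $\blacksquare$

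\medskip
These ways of smoothing payments are known from single-seller problems. See Laffont and Robert (1996) and Pai and Vohra (2014) for the all-pay rule, Feng and Hartline (2018) for the first-price rule, and Maskin and Riley (1984) and Dughmi and Peres (2012) for insurance. It remains to show that competition selects the Vickrey bill as the amount to be smoothed.

\section{Competitive Search}

Let $\Omega(\theta)$ be the market utility of type $\theta$. We require $\Omega$ to be positive and lower semicontinuous, and each type to have some affordable contract that gives him at least $\Omega(\theta)$. Positivity is natural under A2, since a type with no market utility would queue without limit for any gain.

A store is \emph{consistent} with $\Omega$ if almost every customer can afford his contract and obtains exactly his market utility, and no type obtains more than his market utility from a message that he can afford. A store is \emph{optimal} if it maximizes expected profit among consistent stores. As is customary, the seller may thus count on her preferred queue when several are consistent with her mechanism. An \emph{equilibrium} is a function $\Omega$ and a probability distribution over profiles of optimal stores whose type marginals average to $\Lambda$.

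Define
\[
w_\theta(q,\omega)=\sup\{p:\ \text{some contract with }(q,p)\text{ is affordable to }\theta\text{ and gives him at least }\omega\},
\]
and abbreviate $w_\theta(q)=w_\theta(q,\Omega(\theta))$. This is the most that type $\theta$ is willing and able to pay for the lottery $q$.

Now imagine a seller who ignores incentives. She chooses a \emph{program}: a Poisson flow of labeled customers, each label carrying a type, and an anonymous rule that allocates bundles on the basis of labels. A program with profile $\nu$ and expected cost $C$ is worth
\[
R(\nu,C)=\int w_\theta(q)\,d\nu-C .
\]

\begin{lemma}\label{relax}
The supremum of profit over consistent stores equals the supremum of $R$ over programs. Hence an optimal store maximizes $R$, and $p=w_\theta(q)$ for almost all of its customers.
\end{lemma}

The seller does not care who signs a contract. If one type is too eager for it, she can let that type come and ration him at the door. Private information therefore costs her nothing. We can now state the main result.

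\begin{theorem}\label{main}
Assume A1 and A2. Fix a market utility function and an optimal store. Each customer can be assigned a bid $\beta\in[-L,L]^k$, depending on his type and message, so that the following hold.
\begin{itemize}
\item[(a)] With probability one, the store's allocation maximizes reported surplus at these bids.
\item[(b)] For almost every customer, the expected payment $p$ equals the expected Vickrey bill, and both equal $P(q)$.
\item[(c)] No type $\theta$ obtains more than $\Omega(\theta)$ from an affordable covered contract.
\item[(d)] For almost every customer, $w_\theta(q')\leq p+\beta\cdot(q'-q)$ for all $q'\in\Delta$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{exist}
Under A1 and A2 an equilibrium exists.
\end{theorem}

Parts (a) and (b) say that, up to null events and the names of messages, every equilibrium store is a Vickrey auction with payment plans. By (c), it could accept every bid and every fair plan without attracting anyone new or tempting anyone to switch. Part (d) identifies a customer's bid as his marginal willingness to pay for the probability of each bundle.

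For intuition, note that an extra bidder can impose a large loss on a rival. When the rival is constrained or risk averse, such a loss has no unambiguous money value. The seller, however, controls an arrival \emph{rate}. A small rise in this rate changes each customer's lottery only slightly, and she must compensate him at his marginal willingness to pay. The cost of attracting one more customer is therefore his expected externality, valued at the bids $\beta$. This is the Vickrey bill, and the seller expands her queue until what she collects just matches it.

With quasi-linear utility, McAfee (1993) and Peters (1997) show that competing sellers of one unit hold auctions with reserve prices equal to cost. Eeckhout and Kircher (2010) and Cai, Gautier and Wolthoff (2017) examine the role of the meeting technology. The closest result is that of Jehiel and Lamy (2018), in which competing revenue maximizers post the pivot mechanism. They allow public goods and information that arrives after entry, which we do not, but they require quasi-linearity. Without it, Selcuk (2012, 2017, 2024) compares given formats, and Jacquet and Tan (2012) study contracts for risk-averse job applicants that may pay those who are not hired.

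Two qualifications apply. Fair plans depend on the equilibrium distribution of bids, so the mechanism does not inherit the dominant strategies of the Vickrey auction. Also, we do not claim that equilibrium payoffs are unique.

\begin{corollary}\label{cor}
In every equilibrium the following hold for almost every customer. If his preferences are as in Proposition \ref{formats}, he pays in the manner stated there. If $u(j,t)=v_j-t$ and he has a budget $b$ that does not depend on $j$, then there is $\alpha\in[0,1]$ such that he bids $\alpha v_j$ on every bundle that he may receive. If $\alpha<1$, he pays $b$ whether he wins or loses.
\end{corollary}

Any strict convexity in financing costs, however slight, thus makes all-pay the only equilibrium payment rule for buyers as in (i). This holds for every distribution of values and budgets and for any number of goods. Proportional shading is the ``pacing'' used by advertisers in repeated auctions (Balseiro, Besbes and Weintraub, 2015). Their budget is averaged over many auctions. Here it binds in a single one, and the seller does the averaging.

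Theorem \ref{main} gives necessary conditions. For a converse, say that $c$ satisfies \emph{substitutes} if it is M$^\natural$-convex (Murota, 2003). That is, whenever $c(y)$ and $c(y')$ are finite and $y_i>y_i'$, there is $j$, with either $j=0$ or $y_j<y_j'$, such that
\[
c(y)+c(y')\geq c(y-e_i+e_j)+c(y'+e_i-e_j).
\]
When each buyer takes at most one item, this holds for a single unit, for identical units with rising marginal cost, and for any fixed stock of different items.

\begin{theorem}\label{subs}
Assume A1, A2 and substitutes.
\begin{itemize}
\item[(a)] Consider a Vickrey auction with payment plans whose queue of types is $\Lambda$. If almost every customer holds his best affordable covered contract, then it is an equilibrium for all sellers to post it.
\item[(b)] For every equilibrium there is one with the same market utilities and profit in which all sellers post the same mechanism and have the queue of types $\Lambda$.
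\item[(c)] Every equilibrium is first-best efficient. A planner who observes types, but faces Poisson meetings and the same payment limits, cannot give almost every type at least his market utility and sellers at least their profit on average, with a strict gain for sellers or for a positive mass of buyers.
\end{itemize}
\end{theorem}

The substitutes condition cannot simply be dropped from (b). Suppose each seller can make, at no cost, two units of good 1 or two units of good 2, but cannot mix them. Half of the buyers value only good 1 and half only good 2. All are quasi-linear, with values and budgets of one. Let $n$ be Poisson with mean $\lambda$. A store with queue $\Lambda$ earns less than $\E\min\{n,2\}-\lambda(\Omega_1+\Omega_2)/2$. A program that serves only the cheaper type is worth $\E\min\{n,2\}-\lambda\min\{\Omega_1,\Omega_2\}$. By Lemma \ref{relax}, the pooled store is not optimal.

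Finally, return to the economy of Selcuk (2024), with one costless unit and risk-neutral buyers who value it at one. High types can pay one. Low types make up a fraction $\sigma\in(0,1)$ and can pay $b\in(0,1)$ when they win. We let them pay at most $b_0\in[0,b]$ when they lose, so the original model is $b_0=b$. Write $\lambda_l=\sigma\lambda$, $\lambda_h=(1-\sigma)\lambda$, and
\[
q_l=z_0(\lambda_h)\frac{1-z_0(\lambda_l)}{\lambda_l},\qquad
\alpha=\min\Big\{1,\ \frac{q_lb+(1-q_l)b_0}{q_l-z_0(\lambda)}\Big\}.
\]

\begin{proposition}\label{two}
For all such parameters there is an equilibrium in which every seller runs a Vickrey auction with payment plans, high types bid $1$, low types bid $\alpha$, and ties favor high types. Market utilities are
\[
\Omega_l=\alpha z_0(\lambda)+(1-\alpha)q_l,\qquad \Omega_h=\alpha z_0(\lambda)+(1-\alpha)z_0(\lambda_h).
\]
\end{proposition}

\pf{Proposition \ref{two}} Offer two messages, one for each bid and priority, and break remaining ties at random. Then
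\[
P(q)=\alpha\,(q-z_0(\lambda))^++(1-\alpha)(q-z_0(\lambda_h))^+ .
\]
Low types win with probability $q_l\in(z_0(\lambda),z_0(\lambda_h))$ and high types with probability $q_h>z_0(\lambda_h)$. Their expected bills are $P(q_l)$ and $P(q_h)$. The payoff $q-P(q)$ is nondecreasing, and it is constant above $z_0(\lambda_h)$. High types can pay $P(q_h)/q_h\leq1$ on winning, so they hold a best contract.

A low type can afford a covered contract with lottery $q$ exactly when $qb+(1-q)b_0-P(q)\geq0$. This holds at $q_l$. If $\alpha=1$, then $q_l$ maximizes $q-P(q)$. If $\alpha<1$, the expression is concave in $q$, positive at $z_0(\lambda)$ and zero at $q_l$, so no larger $q$ is affordable. Theorem \ref{subs}(a) applies. $\blacksquare$

\medskip
In this equilibrium everyone earns the unconstrained payoff $z_0(\lambda)$ exactly when $\alpha=1$. If losers can be charged ($b_0=b$), the condition is
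\[
b\geq z_0(\lambda)\sum_{n\geq2}\frac{(\sigma\lambda)^{n-1}}{n!}.
\]
The right side is at most $(\sigma/\lambda)\sum_{n\geq2}z_n(\lambda)\leq\sigma/2$, compared with the condition $b>\sigma$ in Selcuk (2024), and it vanishes as $\lambda\to\infty$. If losers cannot be charged ($b_0=0$), the condition is $b\geq1-\lambda_l/(e^{\lambda_l}-1)$, and this bound tends to one.

\section{Conclusion}

In the markets studied here, competition fixes allocations and expected payments by Vickrey's rule even though utility is not transferable. Budgets, financing costs and risk aversion matter in two ways: they change what buyers bid, and they determine how the bill is divided between winning and losing. The all-pay auction is the division suited to buyers whose need for cash does not depend on whether they win.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
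\item Balseiro, S., Besbes, O., and Weintraub, G. (2015). Repeated auctions with budgets in ad exchanges: Approximations and design. \emph{Management Science}, 61.
\item Border, K. (1991). Implementation of reduced form auctions: A geometric approach. \emph{Econometrica}, 59.
\item Cai, X., Gautier, P., and Wolthoff, R. (2017). Search frictions, competing mechanisms and optimal market segmentation. \emph{Journal of Economic Theory}, 169.
\item Clarke, E. (1971). Multipart pricing of public goods. \emph{Public Choice}, 11.
\item Dughmi, S. and Peres, Y. (2012). Mechanisms for risk averse agents, without loss. arXiv:1206.2957.
\item Dughmi, S., Roughgarden, T., and Yan, Q. (2011). From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. \emph{Proceedings of STOC}.
\item Eeckhout, J. and Kircher, P. (2010). Sorting versus screening: Search frictions and competing mechanisms. \emph{Journal of Economic Theory}, 145.
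\item Feng, Y. and Hartline, J. (2018). An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). arXiv:1804.01977.
\item Groves, T. (1973). Incentives in teams. \emph{Econometrica}, 41.
\item Hirai, H. and Murota, K. (2004). M-convex functions and tree metrics. \emph{Japan Journal of Industrial and Applied Mathematics}, 21.
\item Jacquet, N. and Tan, S. (2012). Wage-vacancy contracts and coordination frictions. \emph{Journal of Economic Theory}, 147.
\item Jehiel, P. and Lamy, L. (2018). A mechanism design approach to the Tiebout hypothesis. \emph{Journal of Political Economy}, 126.
\item Laffont, J.-J. and Robert, J. (1996). Optimal auction with financially constrained buyers. \emph{Economics Letters}, 52.
\item Maskin, E. and Riley, J. (1984). Optimal auctions with risk averse buyers. \emph{Econometrica}, 52.
\item McAfee, R. P. (1993). Mechanism design by competing sellers. \emph{Econometrica}, 61.
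\item Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.
\item Pai, M. and Vohra, R. (2014). Optimal auctions with financially constrained buyers. \emph{Journal of Economic Theory}, 150.
\item Peters, M. (1997). A competitive distribution of auctions. \emph{Review of Economic Studies}, 64.
\item Selcuk, C. (2012). Trading mechanism selection with directed search when buyers are risk averse. \emph{Economics Letters}, 115.
\item Selcuk, C. (2017). Auctions vs.\ fixed pricing: Competing for budget constrained buyers. \emph{Games and Economic Behavior}, 103.
\item Selcuk, C. (2024). Competition for budget-constrained buyers: Exploring all-pay auctions. arXiv:2404.08762.
\item Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16.
\end{list}}

\section{Appendix}

We use the norm $|q|=\sum_{j\geq1}|q_j|$ and the weak topology on measures. A contract is \emph{simple} if its payment is a function of the bundle. Replacing the payment by its conditional mean makes a contract simple. This preserves $q$, $p$ and affordability, and it does not lower utility.

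Any program can be rewritten with labels $(\theta,q)$ and the same $(\nu,C)$: draw each customer's original label from its conditional distribution and apply the original rule. We also use the Poisson identity that the expected sum of a quantity over customers equals the integral, with respect to the queue, of its expectation for a given customer.

\begin{lemma}\label{tech}
(i) If some affordable contract gives $\theta$ at least $\omega$, then $w_\theta(\cdot,\omega)$ is finite and $L$-Lipschitz, and the supremum is attained by a simple contract. (ii) $w$ is at most $L$, concave in $(q,\omega)$, nonincreasing in $\omega$, and upper semicontinuous in $(\theta,q,\omega)$. (iii) The pairs $(\nu,C)$ of programs with mass at most $M$ form a compact set.
\end{lemma}

\pf{Lemma \ref{tech}} (i) A contract with lottery $q$ can be turned into one with lottery $q'$ by changing the bundle on an event of probability at most $|q-q'|$. Lower the payment by $L$ on that event. The new payment is nonpositive, hence affordable, and by A1 utility does not fall. This gives finiteness and the Lipschitz bound. For fixed $q$, and $p$ bounded below, the simple payments $t_j$ with $q_j>0$ range over a compact set. Hence the supremum is attained.

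(ii) Concavity follows by mixing contracts. The upper bound and monotonicity are immediate. Suppose $(\theta_m,q_m,\omega_m)\to(\theta,q,\omega)$ and the values of $w$ tend to a finite limit. By (i) we may take $q_m=q$. The optimal simple payments are bounded on the support of $q$. Any limit of them is affordable to $\theta$ and gives him at least $\omega$.

(iii) Take a sequence of programs with labels $(\theta,q)$, masses $x_m$ and label distributions $\kappa_m$. Let $\gamma_{m,n}$ be the joint law of the labels and bundles when $n$ customers arrive. Along a subsequence, $x_m\to x$, $\kappa_m\to\kappa$ and $\gamma_{m,n}\to\gamma_n$ for each $n$. Each $\gamma_n$ is exchangeable, has label marginal $\kappa^n$, and uses only allocations of finite cost. The $\gamma_n$ therefore define an anonymous rule. The requirement that label $(\theta,q)$ receive the lottery $q$ reads
\[
\sum_{n\geq1}z_{n-1}(x_m)\int f(\theta^1,q^1)\big(\mathbf 1\{j_1=j\}-q^1_j\big)\,d\gamma_{m,n}=0
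\]
for all $j$ and all continuous $f$, where the index $1$ refers to the first customer. These identities pass to the limit. So does the expected cost, since $c$ takes finitely many finite values. $\blacksquare$

\medskip
Let $W(q)=\max_\theta w_\theta(q)$. The maximum exists by Lemma \ref{tech}(ii) and the lower semicontinuity of $\Omega$, and $W$ is $L$-Lipschitz.

\pf{Lemma \ref{relax}} A consistent store is a program in which $p\leq w_\theta(q)$, so its profit is at most $R$.

Conversely, take a program of mass $x$ and split $\Delta$ into finitely many cells of diameter at most $\eta$. Let cell $i$ have mass $x_i>0$ and average lottery $q^i$, ignoring null cells. If each customer's label is redrawn within his cell, everyone in cell $i$ receives $q^i$ and the cost is unchanged. Choose a simple contract $\ell_i$ that attains $W(q^i)$. Let $\rho_i$ be the maximum of $\E_{\ell_i}u_\theta/\Omega(\theta)$ over the closed set of types who can afford $\ell_i$. Then $\rho_i\geq1$. The maximum is attained by some $\theta_i$, because the positive part of the ratio is upper semicontinuous.

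Post a mechanism with one message per cell. A sender of $i$ is admitted with probability $1/\rho_i$, and otherwise receives and pays nothing. Admitted customers are treated by the redrawn rule and pay according to $\ell_i$. Let type $\theta_i$ send $i$ at rate $\rho_ix_i$. Admitted customers then arrive at the Poisson rates $x_i$. Message $i$ gives a type who can afford it $\E_{\ell_i}u_\theta/\rho_i\leq\Omega(\theta)$, with equality for $\theta_i$. The store is consistent and earns $\sum_ix_iW(q^i)-C\geq R-L\eta x$. Let $\eta\to0$. $\blacksquare$

\pf{Theorem \ref{main}} By Lemma \ref{relax} it suffices to prove (a)--(d) for any program that maximizes $R$, with $p=w_\theta(q)$. Let it have mass $x$, label distribution $\kappa$, rule $a$ and cost $C$. Call its customers \emph{regulars}. A regular with label $s$ has lottery $q(s)$ and willingness to pay $w_s(\cdot)$. Put $\bar p=\int w_s(q(s))\,d\kappa$, which is finite when $x>0$ because $R\geq0$. If $x=0$, delete all terms that involve regulars below. Then (\ref{ineq}) reads $g\leq0$, Step B is unnecessary, and Steps D and F apply with $N$ empty.

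Extend $w_s$ to $\mathbb{R}^k$ by $w_s(y)=\max_{q\in\Delta}\{w_s(q)-L|y-q|\}$. The extension is concave and $L$-Lipschitz. For $d\in L^1(\kappa;\mathbb{R}^k)$ let
\[
\Phi(d)=x\int\big[w_s(q(s)+d(s))-w_s(q(s))\big]\,d\kappa .
\]
Then $\Phi$ is concave and continuous, and $\Phi(0)=0$.

\medskip
A. \emph{Perturbations.} A \emph{guest} $i$ comes with a rule $a^i$ for allocating among himself and any number of regulars. Suppose he is present together with the Poisson flow of regulars. Let $q^i(s)$ be a regular's lottery, $y^i$ the guest's lottery, and $C^i$ the expected cost. A \emph{paying} guest has a type $\theta_i$, and we set $p^i=w_{\theta_i}(y^i)$. A \emph{fictitious} guest is a private randomization by the seller. He receives nothing and $p^i=0$. Define $q^+$ and $C^+$ in the same way for a guest who draws a label from $\kappa$ and is treated by $a$ as one more regular.

Take finitely many guests with weights $\tau_i\geq0$, and a weight $\tau_0\geq0$. Let regulars arrive at rate $x-\varepsilon\tau_0$ and guest $i$ at rate $\varepsilon\tau_i$. Use $a$ if no guest comes, use $a^i$ if the only guest is $i$, and allocate nothing if several come. Since $z_n'=z_{n-1}-z_n$ (with $z_{-1}=0$), a regular's lottery becomes $q(s)+\varepsilon d(s)+O(\varepsilon^2)$, uniformly in $s$, where
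\[
d=\sum_i\tau_i(q^i-q)-\tau_0(q^+-q).
\]
The cost has the analogous expansion, and guest $i$ receives $y^i+O(\varepsilon)$. By the Lipschitz bound, $R$ changes by $\varepsilon g+\Phi(\varepsilon d)+O(\varepsilon^2)$, where
\[
g=\sum_i\tau_i(p^i-C^i+C)-\tau_0(\bar p-C^++C).
\]
This change is nonpositive, and $\Phi(\varepsilon d)\geq\varepsilon\Phi(d)$ by concavity. Hence
\begin{equation}\label{ineq}
g+\Phi(d)\leq0 .
\end{equation}

B. \emph{Bids.} The pairs $(d,g)$ from Step A form a convex cone. By (\ref{ineq}), it is disjoint from the open convex set $\{(d,g):g+\Phi(d)>0\}$, which contains $(0,1)$. The Hahn--Banach theorem gives a continuous linear functional that is nonpositive on the cone and positive on this set. Its coefficient on $g$ is positive, and we normalize it to one. Thus there is $\beta\in L^\infty(\kappa;\mathbb{R}^k)$ with
\begin{equation}\label{sep}
g+x\int\beta\cdot d\,d\kappa\leq0\ \text{ on the cone},\qquad
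\Phi(d)\leq x\int\beta\cdot d\,d\kappa\ \text{ for all }d .
\end{equation}
Apply the second inequality to $d=\mathbf 1_E\,(y-q)$, for measurable sets $E$ and rational $y$. It follows that, for almost every $s$, $\beta(s)$ is a supergradient of $w_s$ at $q(s)$. This proves (d) and the bound $|\beta_j(s)|\leq L$.

Let $A=x\int\beta\cdot q\,d\kappa-C$, and define $A^i$ and $A^+$ likewise from $(q^i,C^i)$ and $(q^+,C^+)$. Each is the expected sum of the regulars' bids on the bundles they receive, less total cost. Putting all weight on a single $\tau$ in (\ref{sep}) gives
\begin{equation}\label{gen}
p^i\leq A-A^i\ \text{ for every guest},\qquad \bar p\geq A-A^+ .
\end{equation}

C. \emph{Allocation.} Let $N$ be the regulars' bids. Take a fictitious guest whose rule maximizes reported surplus. Then (\ref{gen}) gives $\E V(N)\leq A$. Since $a$ never achieves more than $V(N)$, it achieves $V(N)$ almost surely. This proves (a). Every number of customers has positive probability, so the statement also holds conditional on each number.

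\medskip
D. \emph{Nobody would pay more than the Vickrey price.} Fix a type $\theta$ and a purchase policy $\xi$ with distribution $y$. Take a paying guest of that type whose rule gives him $\xi$ and gives the regulars an allocation attaining $V_\xi(N)$. By (\ref{gen}) and Step C, $w_\theta(y)\leq\E[V(N)-V_\xi(N)]=\E\,\pi_\xi(N)$. Therefore
\begin{equation}\label{wP}
w_\theta(y)\leq P(y)\quad\text{for all }\theta\text{ and all }y\in\Delta .
\end{equation}

E. \emph{Regulars pay exactly the Vickrey price.} Let $T(s)$ be the expected bill of label $s$. The bundle he receives defines a purchase policy, so $w_s(q(s))\leq P(q(s))\leq T(s)$. When one more regular is added, the allocation is almost surely optimal by Step C. Remark \ref{rem} then gives $A-A^+=\int T\,d\kappa$. By (\ref{gen}), $\int w_s(q(s))\,d\kappa\geq\int T\,d\kappa$. Both inequalities are therefore equalities for almost every $s$, which proves (b).

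\medskip
F. \emph{No covered contract beats the market.} Fix $\theta$ and take $j$ from A2. Consider the policy of buying $j$ only when there are no rivals, in which case the price is $c(e_j)$. Paying slightly more than $c(e_j)$ in that event, and nothing otherwise, gives an affordable contract $\ell^\circ$ with $p>P(q)$. Suppose an affordable covered contract gave $\theta$ more than $\Omega(\theta)$. Mix it with a small weight on $\ell^\circ$. The mixture still gives more than $\Omega(\theta)$, and it has $p>P(q)$ because $P$ is convex. This contradicts (\ref{wP}) and proves (c). $\blacksquare$

\medskip
Let $\underline u=\inf_\theta\max\{u_\theta(j,c(e_j)):c(e_j)<b_\theta(j)\}$. The inner maximum is positive by A2 and lower semicontinuous in $\theta$, so $\underline u>0$.

\begin{lemma}\label{impl}
If a program of mass $x$ maximizes $R$, then its profile is that of an optimal store, and $\Omega(\theta)\geq z_0(x)\underline u$ for all $\theta$.
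\end{lemma}

\pf{Lemma \ref{impl}} Use the labels $(\theta,q)$ as messages. Charge each according to a simple contract that attains $w_\theta(q)$; by the measurable selection theorem this can be done measurably outside a null set. Discard the null set of labels for which this, or (b), fails. Every remaining contract is covered. By (c), nobody obtains more than his market utility, so each customer obtains exactly that. The store is consistent and earns $R$, so it is optimal. The inequality is (c) applied to buying at cost when there are no rivals. $\blacksquare$

\pf{Theorem \ref{exist}} Let $\varepsilon=z_0(\lambda)\underline u/2$ and $\bar\Omega(\theta)=u_\theta(0,-2L)$. By A1, $\bar\Omega(\theta)\geq\underline u>\varepsilon$. Consider functions with $\varepsilon\leq\Omega\leq\bar\Omega$. Choose $\eta>0$ with $u_\theta(0,-\eta)<\varepsilon$ for all $\theta$. Then $w_\theta(q)\leq-\eta+L|q|$. Since $\int|q|\,d\nu\leq K$, a program with $R\geq0$ has mass at most $M=LK/\eta$.

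\medskip
A. \emph{Finitely many types.} The function $w_\theta(q,\omega)$ is Lipschitz in $q$. It is concave and finite for $\omega<u_\theta(0,-3L)$, hence continuous in $\omega$ on the relevant range. By Lemma \ref{tech}(iii) and the maximum theorem, the maximizers of $R$ form a nonempty, compact-valued, upper hemicontinuous correspondence of $\Omega$. Let $D(\Omega)$ be the convex hull of their queues of types. It has two properties.

If $\Omega(\theta)=\bar\Omega(\theta)$, then $w_\theta\leq-L$. Replacing customers of type $\theta$ by fictitious ones, whose bundles are withheld, raises $R$. So $y_\theta=0$ for all $y\in D(\Omega)$.

If $\Omega(\theta)=\varepsilon$ for some $\theta$, then Lemma \ref{impl} gives $z_0(x)\leq z_0(\lambda)/2$. So every $y\in D(\Omega)$ has mass above $\lambda$.

Kakutani's theorem gives $(\Omega,y)$ such that $y\in D(\Omega)$ and $\Omega$ maximizes $\Omega\cdot(y-\Lambda)$ subject to $\varepsilon\leq\Omega\leq\bar\Omega$. If $y_\theta>\Lambda_\theta$, then $\Omega(\theta)=\bar\Omega(\theta)$ and $y_\theta=0$, which is absurd. So $y\leq\Lambda$. If $y_\theta<\Lambda_\theta$, then $\Omega(\theta)=\varepsilon$ and $y$ has mass above $\lambda$, contradicting $y\leq\Lambda$. Hence $y=\Lambda$, and a finite mixture of maximizers of $R$ clears the market.

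\medskip
B. \emph{Passing to the limit.} Take finite $1/m$-nets $\Theta_m\subset\Theta$ and measures $\Lambda_m\to\Lambda$ on them, each of mass $\lambda$. Step A gives market utilities $\Omega_m$, functions $W_m$, maximal values $\Pi_m$, and market-clearing distributions $H_m$ over maximizers $(\nu,C)$. The $W_m$ are $L$-Lipschitz with values in $[-3L,L]$. Along a subsequence, $W_m\to\bar W$ uniformly, $\Pi_m\to\Pi$, and $H_m\to H$ on the compact set of Lemma \ref{tech}(iii). The limit $H$ clears the market. Define
\[
\Omega(\theta)=\lim_{\delta\downarrow0}\ \liminf_m\ \min\{\Omega_m(\theta'):\theta'\in\Theta_m,\ \mathrm{dist}(\theta',\theta)<\delta\}.
\]
This function is lower semicontinuous and lies between $\varepsilon$ and $\bar\Omega$. Let $w$ and $R$ now refer to it.

\medskip
C. \emph{No program is worth more than $\Pi$.} Take a simple contract that attains $w_\theta(q)$ and lower all its payments by $\eta'>0$. All types near $\theta$ can afford the result, and their utility from it exceeds $\Omega(\theta)$ by a fixed positive margin. For infinitely many $m$ it therefore gives some $\theta'\in\Theta_m$ at least $\Omega_m(\theta')$. Hence $\bar W(q)\geq w_\theta(q)-\eta'$, and so $w_\theta\leq\bar W$. For any program,
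\[
R(\nu,C)\leq\lim_m\Big(\int W_m\,d\nu-C\Big)\leq\Pi .
\]
The last step holds because giving each label a type that attains $W_m(q)$ yields a program in economy $m$.

\medskip
D. \emph{Programs in the support of $H$ are worth $\Pi$.} Each such $(\nu,C)$ is a limit of maximizers $(\nu_m,C_m)$. If $\theta_m\in\Theta_m$ and $(\theta_m,q_m)\to(\theta,q)$, then $\liminf\Omega_m(\theta_m)\geq\Omega(\theta)$. Lemma \ref{tech}(ii) gives $\limsup w_{\theta_m}(q_m,\Omega_m(\theta_m))\leq w_\theta(q)$. Since $w\leq L$, Skorokhod's representation and Fatou's lemma yield $R(\nu,C)\geq\lim\Pi_m=\Pi$. By Step C and Lemma \ref{impl}, $\nu$ is the profile of an optimal store. $\blacksquare$

\pf{Corollary \ref{cor}} By Theorem \ref{main}(b) and (c), almost every customer holds his best affordable covered contract, so Proposition \ref{formats} applies.

Next, $q_0>0$ for almost every customer. Otherwise, with positive probability, more than $K$ customers would arrive who must all be served. With a hard budget, $w_\theta(y)=\min\{b,\ v\cdot y-\Omega(\theta)\}$. Restrict attention to the coordinates $j\geq1$ with $q_j>0$, in which $q$ is an interior point. By (d), $\beta$ is there a convex combination of the gradients, $0$ and $v$, of the terms that attain the minimum. Positive weight on $0$ requires $p=b$, and then the payment is $b$ almost surely. $\blacksquare$

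\medskip
Write $\mathcal V(B)=\E V(N)$ when $N$ is Poisson with intensity $B$, and let $S_B$ and $P_B$ be the corresponding functions of Section 3. By Remark \ref{rem}, a customer's expected bill is $\beta\cdot q-S_B(\beta)$. A Vickrey auction with payment plans therefore earns
\[
\Pi_B=\mathcal V(B)-\int S_B\,dB .
\]
The next proof combines the concavity argument of Dughmi, Roughgarden and Yan (2011) with the structure of second differences found by Hirai and Murota (2004).

\begin{lemma}\label{conc}
Assume substitutes. For finite measures $B,B'$ with bounded support, and for any program,
\begin{align}
\mathcal V(B')&\leq\mathcal V(B)+\int S_B\,d(B'-B),\label{tangent}\\
\int P_B(q)\,d\nu-C&\leq\Pi_B .\label{support}
\end{align}
\end{lemma}

\pf{Lemma \ref{conc}} M$^\natural$-convexity is preserved under transformation by a network (Murota, 2003, Section 9.6). Applied to the network that links bidders to bundles, this says that $V$ is M$^\natural$-concave in the set of bidders. That is, for finite sets of bidders $X,Y$ and $i\in X\setminus Y$, there is $I\subset Y\setminus X$ with at most one element such that
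\begin{equation}\label{exch}
V(X)+V(Y)\leq V(X-i+I)+V(Y+i-I).
\end{equation}
Let $G_N(\beta,\beta')=V(N+\beta)+V(N+\beta')-V(N)-V(N+\beta+\beta')$. Apply (\ref{exch}) with $X=N+\beta+\beta'$, first to $Y=N$ and then to $Y=N+\beta''$. Distinct bidders may have equal bids, so for all $\beta,\beta',\beta''$ we obtain
\[
G_N(\beta,\beta')\geq0,\qquad G_N(\beta,\beta')\geq\min\{G_N(\beta,\beta''),G_N(\beta',\beta'')\}.
\]
For each $r>0$ the relation $G_N>r$ is thus symmetric and transitive. On a finite set of bids its indicator matrix consists of diagonal blocks of ones and is zero elsewhere, so it is positive semidefinite. The same is then true of $G_N=\int_0^\infty\mathbf 1\{G_N>r\}\,dr$. Since $G_N$ is continuous, $\iint G_N\,d\rho\,d\rho\geq0$ for $\rho=B'-B$.

Let $\varphi(\tau)=\mathcal V(B+\tau\rho)$ for $\tau\in[0,1]$. Because $V$ is bounded, the Poisson series can be differentiated term by term. This gives $\varphi'(0)=\int S_B\,d\rho$ and $\varphi''(\tau)=-\E\iint G_N\,d\rho\,d\rho\leq0$, where $N$ has intensity $B+\tau\rho$. Inequality (\ref{tangent}) follows.

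For (\ref{support}), choose a bounded measurable subgradient $\beta(q)$ of the convex Lipschitz function $P_B$. By (\ref{S}), $P_B(q)=\beta(q)\cdot q-S_B(\beta(q))$. Let $B'$ be the image of $\nu$ under $\beta$. The program's reported surplus at these bids is at most $\mathcal V(B')$. Hence $\int P_B\,d\nu-C\leq\mathcal V(B')-\int S_B\,dB'$, which is at most $\Pi_B$ by (\ref{tangent}). $\blacksquare$

\pf{Theorem \ref{subs}} (a) Let $B$ be the intensity of bids. Let $\Omega(\theta)$ be the supremum of utility over affordable covered contracts. It is positive by A2. It is at most $u_\theta(0,-L)$, by A1, Jensen's inequality and $p\geq0$.

To see that $\Omega$ is lower semicontinuous, take any affordable covered contract and mix in a little of $\ell^\circ$ from Step F above. Make the mixture simple and lower its payments slightly. The result is covered, is affordable to all nearby types, and is almost as good as the original.

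The store is consistent with $\Omega$ and earns $\Pi_B$. Also $w_\theta\leq P_B$, since otherwise a small cut in payments would give a covered contract worth more than $\Omega(\theta)$. By (\ref{support}), no consistent store earns more than $\Pi_B$.

\medskip
(b) Let $H$ be the equilibrium distribution of profiles and $\Pi$ the profit. The store with profile $\nu$ has cost $C_\nu=\int w_\theta(q)\,d\nu-\Pi$. Let $\bar\nu$ and $\bar C$ be the averages under $H$. It suffices to find a program with profile $\bar\nu$ and cost at most $\bar C$. Such a program has $R\geq\Pi$, and Lemma \ref{impl} turns it into an optimal store. We argue by separation, as in Border (1991).

Let labels $(\theta,q)$ arrive with intensity $\bar\nu$. Let $\mathcal K\subset L^1(\bar\nu;\mathbb{R}^k)\times\mathbb{R}$ consist of the pairs $(q',C')$ such that some rule delivers the lotteries $q'(\cdot)$ at cost at most $C'$. This set is convex. It is closed because, for each number of customers, rules form a weak$^*$ compact set, and lotteries and cost are weakly continuous in the rule.

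Suppose $(q,\bar C)\notin\mathcal K$. Then there are a bounded function $\beta$ and a number $\tau\geq0$ with
\[
\int\beta\cdot q\,d\bar\nu-\tau\bar C>\sup_{\mathcal K}\Big\{\int\beta\cdot q'\,d\bar\nu-\tau C'\Big\}.
\]
The costs of rules are bounded, so we may take $\tau>0$ and then rescale to $\tau=1$. The right side is then $\mathcal V(\bar B)$, where $\bar B$ is the image of $\bar\nu$ under $\beta$. Let $B_\nu$ be the image of $\nu$. For almost every $\nu$, (\ref{tangent}) gives
\[
\int\beta\cdot q\,d\nu-C_\nu\leq\mathcal V(B_\nu)\leq\mathcal V(\bar B)+\int S_{\bar B}\,d(B_\nu-\bar B).
\]
Averaging under $H$ yields $\int\beta\cdot q\,d\bar\nu-\bar C\leq\mathcal V(\bar B)$, a contradiction.

\medskip
(c) Apply Theorem \ref{main} to the common store from (b), and let $B$ be its intensity of bids. Then $\Pi=\Pi_B$. The planner chooses a distribution of programs whose queues of types average to $\Lambda$. She gives each type an affordable contract, with expected payment $p_\theta$, whose lottery $\bar q_\theta$ is that type's average lottery across programs. If this contract gives him at least $\Omega(\theta)$, then $p_\theta\leq P_B(\bar q_\theta)$ by (\ref{wP}). If it gives him more, the inequality is strict by Theorem \ref{main}(c). Jensen's inequality and (\ref{support}) now bound the sellers' average profit:
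\[
\int p_\theta\,d\Lambda-\E C\ \leq\ \E\Big[\int P_B(q)\,d\nu-C\Big]\ \leq\ \Pi ,
\]
where expectations are over the planner's programs. The first inequality is strict if a positive mass of buyers gain. $\blacksquare$

\end{document}
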